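\documentclass[journal,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,stmaryrd,cite}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defn}{Definition}[section]
\newtheorem{exa}{Example}[section]
\newtheorem{rem}{Remark}

\newcommand{\vx}{{\bf x}}
\newcommand{\vy}{{\bf y}}
\newcommand{\vu}{{\bf u}}
\newcommand{\vv}{{\bf v}}
\newcommand{\vw}{{\bf w}}

\begin{document}

\title{Counting DNA Sequence Profiles\\ with Open and Closed Words}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The profile vector of a $q$-ary word of length $n$ lists the multiplicities of
its substrings of length $\ell$. Chang, Chrisnata, Ezerman, and Kiah counted
these vectors exactly for $\ell\le n<2\ell$ and proved two lower bounds for
longer words, using three separate arguments. We give a short, self-contained
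proof of their entire theorem, noting that one of its strict inequalities is an
equality when $n=\ell=1$. The exact count follows by separating words according
to whether their first and last $\ell-1$ symbols agree. Both lower bounds follow
from one nonconstructive averaging inequality, valid for $q\ge2$ and
$2\le\ell\le n$. For fixed $q$, this inequality also shows that the rate of
profile vectors tends to one when $\ell\to\infty$ and $\ell\le n=o(q^\ell)$.
\end{abstract}

\section{Introduction}

Digital data can be stored in synthetic DNA \cite{Church,Goldman}, but a
sequencer does not usually return a stored strand in one piece. It returns short
fragments, called reads, without their positions. In the model of Kiah, Puleo,
and Milenkovic \cite{Kiah}, the input is a word of length $n$ over $q$ symbols,
and the noiseless output is the multiset of its substrings of length $\ell$. The
vector of multiplicities is the \emph{profile vector} of the word. The number
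$P_q(n,\ell)$ of profile vectors is thus the number of messages that one strand
can carry.

For fixed $q$ and $\ell$, this number is only polynomial in $n$
\cite{Jacquet,Kiah}. Chang, Chrisnata, Ezerman, and Kiah \cite{Chang} showed that
the picture is very different when $\ell$ is not too small compared with $n$.
Their main theorem has three parts, each with its own proof. The first is an exact
formula for $n<2\ell$. It is obtained by a case analysis on top of a theorem of Tan
and Shallit \cite[Theorem 15]{Tan}, which in turn uses periodicity results of
Fine--Wilf, Lyndon--Sch\"utzenberger, and Carpi--de Luca. The second is a lower
bound from a construction of addressable codes. The third is a lower bound that
combines a count of Maurer \cite{Maurer} with a reconstruction theorem of
Ukkonen \cite{Ukkonen}.

Later work concentrated on words without repeated substrings. Gabrys and
Milenkovic \cite[Lemma 2 and Corollary 3]{Gabrys} improved the third part for
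$q=2$ by combining Ukkonen's theorem with a union bound. That argument works over
any alphabet; see \cite[Section III]{Elishco} and
\cite[Lemmas 2.1 and 2.2]{EnGad}. It is the shortest earlier proof of the third
part known to us. However, it does not give the first part, and it becomes vacuous
in some of the range of the second. For shorter reads, rates approaching one were
obtained by repeat replacement \cite{Gabrys,Elishco,Yehezkeally} and by the
Lov\'asz local lemma \cite{Elishco}.

Here we prove all three parts from one distinction. Call a word \emph{closed} if
its first and last $\ell-1$ symbols agree, and \emph{open} otherwise. The profile
of an open word reveals both of these ends. When $n<2\ell$, the ends leave at most
one symbol unknown, and the exact formula follows at once. For general $n$, each
repeated pair of substrings of length $\ell-1$ costs at most one bit of ambiguity.
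Averaging this cost gives a single inequality that implies both lower bounds.
The proof uses no periodicity theorem, code construction, or reconstruction
theorem. Its only outside ingredients are the classical count of necklaces and
the convexity of the exponential function.

The individual tools are not new. In particular, the fact that short open words are
determined by their profiles is implicit in the work of Karhum\"aki, Saarela, and
Zamboni \cite{KSZ} on $k$-abelian equivalence. We credit each tool where it
appears. Our contribution is the route through them, and especially the averaging
inequality.

\section{Preliminaries and Main Results}

Throughout, $q\ge2$, $1\le\ell\le n$, and
\[ m=n-\ell+1 . \]
Words are over $\llbracket q\rrbracket=\{0,1,\ldots,q-1\}$. For
$\vx=x_1\cdots x_n$, write $\vx[i,j]=x_i\cdots x_j$. The \emph{$\ell$-grams} of
$\vx$ are the $m$ substrings $\vx[i,i+\ell-1]$, $1\le i\le m$. We write
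$\vx\sim\vy$ if $\vx$ and $\vy$ have the same multiset of $\ell$-grams, that is,
the same profile vector. Then $P_q(n,\ell)$ is the number of equivalence classes
in $\llbracket q\rrbracket^n$, and the \emph{rate} is
$R_q(n,\ell)=\frac1n\log_qP_q(n,\ell)$. Let $\mu$ denote the M\"obius function.

The following is the theorem to be proved.

\begin{thm}[{Chang \emph{et al.} \cite[Theorem II.2]{Chang}}]\label{thm:main}
Let $q\ge2$.
\begin{enumerate}[(i)]
\item For $\ell\le n<2\ell$,
\begin{equation}\label{eq:exact}
P_q(n,\ell)=q^n-\sum_{r\mid n-\ell+1}\sum_{t\mid r}
\frac{r-1}{r}\,\mu\Big(\frac rt\Big)q^t>q^{n-1}(q-1).
\end{equation}
\item For $n=q^{a-1}\ell$ with $4\le2a\le\ell$,
\begin{equation}\label{eq:second}
P_q(n,\ell)\ge(q-1)^{q^{a-1}(\ell-a)}.
\end{equation}
\item For $n\ge\ell$ and $(n,\ell)\ne(1,1)$,
\begin{equation}\label{eq:third}
P_q(n,\ell)>\frac1n\left(\sum_{t\mid n}\mu\Big(\frac nt\Big)q^t
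-\binom n2q^{n-\ell+1}\right).
\end{equation}
If in addition $\ell\ge2\log_qn+2$ and $n\ge8$, then $P_q(n,\ell)>q^{n-1}/n$.
\end{enumerate}
\end{thm}

The pair $(n,\ell)=(1,1)$ is not excluded in \cite{Chang}, but it has to be,
because both sides of \eqref{eq:third} then equal $q$.

Part (i) is proved in Section \ref{sec:exact}. In Section \ref{sec:average} we
prove the next inequality and deduce parts (ii) and (iii) from it.

\begin{thm}\label{thm:average}
For $q\ge2$ and $2\le\ell\le n$,
\begin{equation}\label{eq:average}
P_q(n,\ell)\ge(q^n-q^m)\,2^{-\lambda},
\qquad\text{where }\lambda=\frac{\binom m2}{q^{\ell-1}-1}.
\end{equation}
\end{thm}

It has a further consequence, which is not needed for Theorem \ref{thm:main}.

\begin{cor}[Asymptotic rates]\label{cor:rates}
Fix $q\ge2$. If $\ell\le n(\ell)=o(q^\ell)$, then $R_q(n(\ell),\ell)\to1$ as
$\ell\to\infty$.
\end{cor}

\begin{rem}
Rate one is obtained in \cite{Chang} for $n\le q^{\ell/2-1}$. The constructions in
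\cite{Gabrys,Elishco,Yehezkeally} reach it when $\ell-\log_qn$ is a suitable
multiple of $\log\log n$. Corollary \ref{cor:rates} needs only
$\ell-\log_qn\to\infty$, but unlike those constructions it supplies no encoder.
\end{rem}

We use the classical count of necklaces in the following form (see
\cite[Chapter 1]{Lothaire}). A \emph{necklace} is a class of words under
rotation, and a word is \emph{primitive} if it is not a power of a shorter word.
Let $L_q(r)$ be the number of necklaces of primitive words of length $r$. There are
$rL_q(r)$ primitive words of length $r$ and $\sum_{r\mid m}L_q(r)$ necklaces of
length $m$, and
\begin{equation}\label{eq:necklace}
q^m=\sum_{r\mid m}rL_q(r),\qquad
rL_q(r)=\sum_{t\mid r}\mu\Big(\frac rt\Big)q^t\le q^r.
\end{equation}

The case $\ell=1$ of Theorem \ref{thm:main} is immediate. Part (i) then concerns
only $n=1$ and reads $q=q>q-1$. The right side of \eqref{eq:third} is at most zero
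for $n\ge2$, and the other statements do not apply. So assume from now on that
$\ell\ge2$, and hence $m\le n-1$.

\begin{defn}
The \emph{nodes} of $\vx\in\llbracket q\rrbracket^n$ are
$\vv_i=\vx[i,i+\ell-2]$ for $1\le i\le m+1$. Thus the $i$th $\ell$-gram has prefix
$\vv_i$ and suffix $\vv_{i+1}$. The word is \emph{closed} if $\vv_1=\vv_{m+1}$, and
\emph{open} otherwise.
\end{defn}

This is the usual view of a word as a walk in the de Bruijn graph. Both parts of
the next lemma are standard: (a) is the degree balance of a walk
\cite[Lemma 2.12]{KSZ}, and (b) is the count behind the union bound mentioned
above.

\begin{lem}\label{lem:basic}
\hfill
\begin{enumerate}[(a)]
\item If $\vx$ is open and $\vy\sim\vx$, then $\vy$ has the same first node and
the same last node as $\vx$. In particular, $\vy$ is open.
\item For $1\le i<j\le m+1$, exactly $q^m$ words satisfy $\vv_i=\vv_j$. In
particular, there are $q^n-q^m$ open words.
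\end{enumerate}
\end{lem}

\begin{proof}
(a) Treat nodes as formal symbols, and add up ``prefix minus suffix'' over all
$\ell$-grams. The sum depends only on the profile, and it telescopes to
$\vv_1-\vv_{m+1}$. When this is nonzero, it identifies $\vv_1$ and $\vv_{m+1}$.

(b) Write the word from left to right. Each of the $\ell-1$ symbols of $\vv_j$ must
copy the symbol $j-i$ places before it, and the other $m$ symbols are free.
\end{proof}

\section{Exact Enumeration for Short Words}\label{sec:exact}

In this section $n<2\ell$, or equivalently $m\le\ell$. By Lemma
\ref{lem:basic}(a), no class contains both an open and a closed word, so we can
count the two kinds of classes separately.

\begin{proof}[Proof of Theorem \ref{thm:main}(i)]
Let $\vx$ be open and $\vy\sim\vx$. By Lemma \ref{lem:basic}(a), the two words
agree in positions $1,\ldots,\ell-1$ and $m+1,\ldots,n$. As $m\le\ell$, they can
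differ only in position $m$. Adding up the first symbols of all $\ell$-grams gives
$x_1+\cdots+x_m=y_1+\cdots+y_m$, so $\vx=\vy$. The open words therefore form
$q^n-q^m$ classes.

A word is closed exactly when it is the length-$n$ prefix of $\vu\vu\vu\cdots$ for
some $\vu$ of length $m$. Its $\ell$-grams are then the length-$\ell$ prefixes of
$\vw\vw\vw\cdots$, where $\vw$ runs through the $m$ rotations of $\vu$. So the
necklace of $\vu$ determines the profile. Conversely, since $m\le\ell$, every
$\ell$-gram begins with a rotation of $\vu$, so the profile determines the
necklace. The closed words therefore form $\sum_{r\mid m}L_q(r)$ classes.

Adding the two counts and using \eqref{eq:necklace}, we get
\[
P_q(n,\ell)=q^n-q^m+\sum_{r\mid m}L_q(r)=q^n-\sum_{r\mid m}(r-1)L_q(r),
\]
which is the formula in \eqref{eq:exact}. The middle expression exceeds
$q^n-q^m\ge q^{n-1}(q-1)$.
\end{proof}

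\begin{exa}
Take $q=2$, $\ell=3$, and $n=5$, so that $m=3$. The eight closed words form the
classes
\[
\{00000\},\quad\{00100,01001,10010\},\quad\{01101,11011,10110\},\quad\{11111\}.
\]
Each of the $24$ open words is alone in its class, so $P_2(5,3)=28$.
\end{exa}

\begin{rem}
The first paragraph of the proof is in essence due to Karhum\"aki, Saarela, and
Zamboni \cite[Lemmas 2.3 and 2.4]{KSZ}. Their lemmas show that two words of length
at most $2\ell-1$ coincide if they have the same profile and the same first
$\ell-1$ symbols.
\end{rem}

\section{Distinct Profile Vectors from Averaging}\label{sec:average}

A longer open word need not be alone in its class, but its repeated nodes limit the
size of that class. Let $\rho(\vx)$ be the number of pairs $1\le i<j\le m$ with
$\vv_i=\vv_j$. The next lemma describes a walk by the order in which it leaves each
node, a device familiar from the proof of the BEST theorem \cite{BEST}.

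\begin{lem}\label{lem:class}
The class of an open word $\vx$ has at most $2^{\rho(\vx)}$ members.
\end{lem}

\begin{proof}
Sort the $m$ $\ell$-grams of $\vx$ into piles by their prefix of length $\ell-1$,
and let $d_\vv$ be the size of the pile with prefix $\vv$. Any $\vy\sim\vx$ has the
same piles and, by Lemma \ref{lem:basic}(a), the same first node. It is then
determined by the order in which it uses each pile, since at node $\vv$ the next
unused $\ell$-gram of that pile gives the next symbol and the next node. Using
$j\le2^{j-1}$ for $j\ge 1$, we bound the number of such words by
\[
\prod_\vv d_\vv!\le\prod_\vv2^{\binom{d_\vv}{2}}=2^{\rho(\vx)}.\qedhere
\]
\end{proof}

\begin{exa}
For $\ell=3$, the open words $010110$ and $011010$ have the same profile; this pair
appears in both \cite{Tan} and \cite{KSZ}. Here $\rho=1$, and the two words
correspond to the two orders of the pile $\{010,011\}$.
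\end{exa}

We now sum the reciprocals of the class sizes and apply convexity, as in the
Caro--Wei proof of Tur\'an's theorem \cite{Alon}.

\begin{proof}[Proof of Theorem \ref{thm:average}]
By Lemma \ref{lem:basic}(b), there are $q^n-q^m=q^m(q^{\ell-1}-1)$ open words, and
the sum of $\rho$ over all words is $\binom m2q^m$. Hence the mean of $\rho$ over
the open words is at most $\lambda$. Lemma \ref{lem:class} and the convexity of the
decreasing function $t\mapsto2^{-t}$ give
\[
P_q(n,\ell)\ge\sum_{\vx\text{ open}}\frac1{|\text{class of }\vx|}
\ge\sum_{\vx\text{ open}}2^{-\rho(\vx)}\ge(q^n-q^m)\,2^{-\lambda}.\qedhere
\]
\end{proof}

The remaining two parts follow from \eqref{eq:average} and the inequality
$2^{-t}\ge1-t$ for $t\ge0$.

\begin{proof}[Proof of Theorem \ref{thm:main}(ii)]
Since $\ell\ge4$, we have $\ell\le2^{\ell/2}\le2q^{\ell/2-1}$. Also
$q^{a-1}\le q^{\ell/2-1}$, so $n\le2q^{\ell-2}$. It follows that
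$qm\le q(n-1)\le2(q^{\ell-1}-1)$, and so $\lambda\le(m-1)/q$. As
$q^n-q^m\ge q^n(1-1/q)$ and $2^{-1/q}\ge1-1/q$, inequality \eqref{eq:average} gives
\[
P_q(n,\ell)\ge q^n(1-1/q)^m\ge(q-1)^n .
\]
This implies \eqref{eq:second}, because $n\ge q^{a-1}(\ell-a)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(iii)]
Put $B=q^n-\binom n2q^m$. Since $1+\binom m2\le\binom{m+1}2\le\binom n2$,
inequality \eqref{eq:average} gives
\[
P_q(n,\ell)\ge(q^n-q^m)(1-\lambda)=q^n-q^m-\binom m2q^m\ge B .
\]
By \eqref{eq:necklace}, the right side of \eqref{eq:third} is at most $B/n$, which
is less than $\max(B,1)\le P_q(n,\ell)$ because $n\ge2$. If $\ell\ge2\log_qn+2$,
then $\binom n2<q^{\ell-2}$, so $B>q^n-q^{n-1}\ge q^{n-1}>q^{n-1}/n$.
\end{proof}

This completes the proof of Theorem \ref{thm:main}.

\begin{rem}
The proof of (ii) shows more, namely that $P_q(n,\ell)\ge(q-1)^n$ whenever
$2\le\ell\le n\le2q^{\ell-2}$. The intermediate bound $P_q(n,\ell)\ge B$ in (iii)
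is essentially the known union bound. That bound cannot give (ii) in general: for
$\ell=2a$ and $n=q^{a-1}\ell$, the quantity $\binom n2q^{1-\ell}$ is about
$\ell^2/(2q)$, so $B<0$ for large $\ell$. The union bound discards every word with
a repeated node, whereas \eqref{eq:average} keeps such a word, if it is open, with
weight $2^{-\rho}$.
\end{rem}

\begin{proof}[Proof of Corollary \ref{cor:rates}]
In \eqref{eq:average}, use $q^n-q^m\ge q^{n-1}$, $2^{-\lambda}\ge q^{-\lambda}$, and
$\lambda\le n^2/q^{\ell-1}$. For $2\le\ell\le n$, this gives
\begin{equation}\label{eq:rate}
1\ge R_q(n,\ell)\ge1-\frac1n-\frac n{q^{\ell-1}} .
\end{equation}
Both error terms tend to zero under the hypothesis.
\end{proof}

\begin{exa}
For the DNA alphabet and reads of length $20$, inequality \eqref{eq:rate} gives
$R_4(n,20)>0.999$ for all $2000\le n\le10^8$.
\end{exa}

\section{Conclusion}

The profile of an open word determines its two ends, and this fact drives all
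three parts of the theorem of Chang \emph{et al.} For $\ell\le n<2\ell$, it reduces
the enumeration to counting necklaces. For $2\le\ell\le n$, it leads to the
inequality \eqref{eq:average}, from which both lower bounds follow.

The averaging argument does not replace the encoding and assembly algorithms that
\cite{Chang} provides alongside its theorem. It would be interesting to find an
efficient encoder that attains \eqref{eq:rate}, and to determine the limiting rate
when $n/q^\ell$ tends to a positive constant.

\end{document}
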